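# A Simpler Analysis of the Machine Learning Significance Test for Misspecified Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regression function is not linear, one can still test the coefficients of its best linear approximation. Teng and Yuan (2020) estimate these coefficients by linearizing a trained model and correcting it with validation residuals. They obtain a concentration inequality and a normal limit for this estimator, and both proofs depend on the matrix Bernstein inequality.

We derive both results from one error identity, without matrix concentration. A coefficient involves only one row of the matrix error, and this row is an average of independent vectors that can be bounded in a few lines. This proves the concentration inequality in full, with an explicit constant and fewer assumptions. The identity also shows that the normal limit needs a condition omitted from the original statement. For a fixed trained model, we prove the limit in exactly the cases where it is true.

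## 1 Introduction

The usual significance test for linear regression can have the wrong level when the ground truth is non-linear. Teng and Yuan (2020) address this in two steps. They fit an arbitrary model on a training set and take the coefficient vector $w^1$ of its linear approximation. They then add a residual term computed on a validation set, which gives an estimator $w^e$ of the true coefficient vector $w^*$. Their main result consists of a coordinatewise concentration inequality for $w^e$ (their Theorem 2) and its asymptotic normality (their Theorem 3).

The difficulty is that the residual term contains the inverse of an empirical second-moment matrix. The original proofs control this inverse in operator norm by quoting a covariance estimation bound from Vershynin (2018, Section 5.6). That bound comes from the matrix Bernstein inequality, whose proof there rests on Lieb's concavity theorem.

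In this paper we remove that step. We write the error so that the random inverse appears only inside the observed correction $w^e-w^1$ (see Lemma 2). What remains in each coordinate is an average of independent vectors. We bound it using the triangle inequality, Jensen's inequality and $e^t\le 1+t+t^2$ for $|t|\le1$ (see Lemma 1). The original concentration inequality follows with its unspecified constant equal to $4$ (see Theorem 2). The only exponential bound we quote is Hoeffding's scalar inequality, which the original proof also uses.

For the normal limit, the same identity needs only Chebyshev's inequality and the central limit theorem (see Theorem 3). Here the printed statement is false without a further condition (see Section 5). It holds when the validation set is a vanishing fraction of all data, the regime of the original experiments, and also when $w^1$ is consistent. For a fixed model we give the necessary and sufficient condition. Our three theorems are numbered as in the original paper.

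## 2 Related Work

The ideas we use come from three lines of work.

**Semi-Supervised Inference** uses unlabeled inputs to estimate a linear approximation (Chakrabortty and Cai, 2018; Azriel et al., 2022). Prediction-powered inference (Angelopoulos et al., 2023) corrects a trained model in a closely related way. The limiting variances of Azriel et al. depend on the labeled fraction, as in our Theorem 3(b), and splitting a sum into labeled and unlabeled parts is standard in this area. These papers study other estimators. The closest work is Teng and Yuan (2020), and we know of no later proof of their theorems.

**Debiasing** splits an error into a linear term and a remainder involving the empirical second-moment matrix (van de Geer et al., 2014; Javanmard and Montanari, 2014, Theorem 2.3). Bounding the remainder one row at a time is an idea from this literature. The rows are measured there in the maximum norm, whereas we need the Euclidean norm.

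**Vector Concentration** of Bernstein type is classical (Yurinskii, 1976; Pinelis, 1994), so the statement of Lemma 1 is not new. Existing short proofs differentiate $\cosh\|\cdot\|$ twice (see Martinez-Taboada and Ramdas, 2024, Section 3.2), symmetrize (Chen and Lyu, 2026, Lemma C.1), or reduce to a scalar martingale inequality (Cutkosky and Mehta, 2021). We follow Juditsky and Nemirovski (2008) in tracking the increments of a smoothed norm. Our choice is $\sqrt{1+\|\cdot\|^2}$, familiar from Lyapunov functions for Langevin algorithms (Brosse et al., 2019), and it requires no differentiation.

## 3 Preliminaries

We first fix the sampling model and the estimator. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a function of $x$.

**Definition 1 (Data).** I.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$ are divided, independently of their values, into a training set $S_1$ of size $N_1$ and a validation set $S_2$ of size $N_2$. We also observe $N_u\ge0$ further independent copies of $x$, for a total of $N_t=N_1+N_2+N_u$ inputs. A model $f^1$ is trained on $S_1$.

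We take $y$ and $f^1(x)$ to be square integrable. The noiseless case $y=f^*(x)$ is included. The mean or covariance of a function of $(x,y)$ always refers to a fresh pair, with $f^1$ held fixed.

**Assumption 1 (Bounded Inputs).** For some $K\ge1$, we have $\|x\|\le K(\mathbb E\|x\|^2)^{1/2}$ almost surely.

**Assumption 2 (Population Second Moment).** The matrix $G=\mathbb E xx^T$ has an inverse $A$, and $mI_d\preccurlyeq A\preccurlyeq MI_d$ with $m>0$.

These are Assumption 2 and the population half of Assumption 3 of Teng and Yuan. Let $\hat G$ be the average of $xx^T$ over all $N_t$ inputs. Let $\hat A$ be its inverse, or its pseudoinverse if $\hat G$ is singular. Teng and Yuan additionally assume $mI_d\preccurlyeq\hat A\preccurlyeq MI_d$.

**Definition 2 (Linear Approximations and the Estimator).** The least squares linear approximations of $y$ and $f^1(x)$ are $g^*(x)=x^Tw^*$ and $g^1(x)=x^Tw^1$, where
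$$w^*=A\,\mathbb E[xy],\qquad w^1=A\,\mathbb E[xf^1(x)].$$
Put $z=x(y-f^1(x))$. Let $z^{(1)},\dots,z^{(N_2)}$ be its values on $S_2$, and let $\bar z$ be their mean. The estimator is
$$w^e=w^1+\hat A\bar z .$$

**Definition 3 (Range).** For a real function $h(x,y)$, let $R(h)=UB^h-LB^h$, where $UB^h$ and $LB^h$ are its supremum and infimum on the support of $(x,y)$.

We use Hoeffding's (1963) inequality in the following form. The mean of $n$ independent copies of $h$ falls below $\mathbb Eh-R(h)\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$, and likewise for the upper deviation. For vectors we use the next lemma, which we prove from scratch.

**Lemma 1 (Averages of Independent Vectors).** Let $u_1,\dots,u_n$ be independent mean-zero random vectors with $\|u_i\|\le b$ and $\mathbb E\|u_i\|^2\le b$, where $b>0$. For $\gamma>0$ put $\eta=b\gamma/n$. With probability at least $1-e^{1-\gamma}$, their mean $\bar u$ satisfies
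$$\|\bar u\|\le\tfrac52\max(\sqrt\eta,\eta).$$

## 4 Estimation

We treat in turn a) the uncorrected coefficients $w^1$, b) the concentration of $w^e$, and c) its limiting distribution. Complete proofs are in Appendix A.

### 4.1 The Bound from MSE

Linear approximation is an orthogonal projection, so it cannot enlarge the error of the trained model.

**Theorem 1 (Error before Correction).** Let Assumption 2 hold and let $\delta\in(0,1)$. Put $l=(y-f^1(x))^2$, let $\bar l$ be its mean on $S_2$, and define $\epsilon\ge0$ by $\epsilon^2=\bar l+R(l)\sqrt{\log(1/\delta)/(2N_2)}$. With probability at least $1-\delta$,
$$\|g^*-g^1\|\le\epsilon,\qquad \|w^*-w^1\|\le\sqrt M\,\epsilon .$$

**Remark:** The original bounds have the larger factors $\sqrt d\,M/m$ and $\sqrt d\,M/\sqrt m$.

### 4.2 Correcting the Bias

Both results on $w^e$ come from the following identity.

**Lemma 2 (Error Identity).** For every sample,
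$$w^e-w^*=A(\bar z-\mathbb Ez)-A(\hat G-G)(w^e-w^1).\tag{1}$$

The matrix $A$ is deterministic, so each row of $A(\hat G-G)$ is an average of i.i.d. vectors and Lemma 1 applies to it. Below, $A^j$ denotes row $j$ of $A$.

**Theorem 2 (Concentration after Correction).** Let Assumptions 1 and 2 hold. Fix a coordinate $j$ and $\delta\in(0,1)$, and put
$$\eta=\frac Mm\cdot\frac{K^2d\log(2e/\delta)}{N_t}.$$
With probability at least $1-\delta$,
$$|w^e_j-w^*_j|\le R(A^jz)\sqrt{\frac{\log(4/\delta)}{2N_2}}+\frac52\,\|w^e-w^1\|\max(\sqrt\eta,\eta).\tag{2}$$
On the same event, if $\hat A\preccurlyeq MI_d$, then
$$|w^e_j-w^*_j|\le R(A^jz)\sqrt{\frac{\log(4/\delta)}{2N_2}}+4\,\frac{M^2}{m}\,\|\bar z\|\left(\sqrt{\frac{K^2d\log(4d/\delta)}{N_t}}+\frac{K^2d\log(4d/\delta)}{N_t}\right).\tag{3}$$

**Remark:** Inequality (3) is Theorem 2 of Teng and Yuan with $C=4$, for all sample sizes. Inequality (2) is stronger, since it has no $d$ inside the logarithm and assumes nothing about $\hat A$. The second point matters when $d\ge2$. All inputs may then fall close to a single point, so the original hypothesis $\hat G\succcurlyeq I_d/M$ fails with positive probability.

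### 4.3 Asymptotic Properties

Now fix the law of $(x,y)$ and let $N_2\to\infty$. The significance test uses
$$T=\hat\Sigma_e^{-1}(w^e-w^*),\qquad \hat\Sigma_e=\Big(\frac{\hat A\hat D\hat A}{N_2}\Big)^{1/2},\qquad \hat D=\frac1{N_2-d}\sum_{i=1}^{N_2}(z^{(i)}-\bar z)(z^{(i)}-\bar z)^T .$$
Write $\Delta=w^*-w^1$, $D=\operatorname{Cov}(z)$ and $H=ADA$.

**Theorem 3 (Limiting Distribution).** Let Assumptions 1 and 2 hold. Suppose that $\|z\|\le Z$ and $D\succcurlyeq cI_d$ for constants $Z,c>0$ that do not depend on the sample or its size.

**(a)** If $\sqrt{N_2/N_t}\,\|\Delta\|\to0$ in probability, and in particular if $N_2/N_t\to0$, then
$$T\xrightarrow{d}\mathcal N(0,I_d).$$
Here the training set and the model may change with the sample size.

**(b)** Hold $S_1$ and $f^1$ fixed, and put $D'=\operatorname{Cov}(z-xx^T\Delta)$. If $N_2/N_t\to\rho\in[0,1]$, then
$$T\xrightarrow{d}\mathcal N\big(0,\ (1-\rho)I_d+\rho\,H^{-1/2}AD'AH^{-1/2}\big).$$
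Consequently, for a fixed model, $T\xrightarrow{d}\mathcal N(0,I_d)$ if and only if $N_2/N_t\to0$ or $D'=D$.

**Remark:** The original proof treats $f^1$ as fixed, and in that setting our standing hypotheses lose nothing. Boundedness of $z$ is assumed there. Boundedness of $x$ follows from the hypothesis $\hat A\succcurlyeq mI_d$ at any one sample size. If $D$ is singular, then so is $\hat D$ almost surely, and $T$ is undefined.

The original statement places no condition on $N_2/N_t$. Its proof treats $\hat\Sigma_e^{-1}$ as bounded, although this matrix has order $\sqrt{N_2}$. Part (b) accounts for the term lost at that step.

## 5 Examples

Two examples show that the extra condition cannot be dropped. In both, $d=1$, $x\in[1,2]$, $f^1(x)=-x$ and $w^*=0$, so that $\Delta=1$. The numbers $A$ and $\hat A$ lie in $[1/4,1]$, and $z$ and $w^e$ are bounded. Thus every hypothesis of the original Theorem 3 holds.

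**Too few rejections.** Let $x$ be uniform on $[1,2]$ and $y=0$. Then $z=x^2$ and $D'=0$, so $T\xrightarrow{d}\mathcal N(0,1-\rho)$.

**Too many rejections.** Let $x$ be uniform on $\{1,2\}$ and $y=5-3x$. Then $z$ takes the values $3$ and $2$, while $z-x^2$ takes the values $2$ and $-2$. Hence $D=1/4$, $D'=4$ and $T\xrightarrow{d}\mathcal N(0,1+15\rho)$. At $\rho=1/5$, a test of nominal level $5\%$ rejects the true hypothesis $w^*=0$ with limiting probability about $33\%$.

## 6 Conclusion

The guarantees for the estimator of Teng and Yuan do not require matrix concentration. One error identity reduces the finite-sample inequality to a scalar average and a vector average. The same identity gives the limiting distribution and determines when it is standard normal.

## Broader Impact

The test is asymptotically calibrated when unlabeled data are abundant or the linear part of the trained model is consistent. Outside these regimes its p-values can be too small.

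## A Proofs

### A.1 The Proof of Lemma 1

Put $r=\max(\sqrt\eta,\eta)$ and $v_i=\gamma u_i/(nr)$. Then
$$\|v_i\|\le\eta/r\le1,\qquad \sum_i\mathbb E\|v_i\|^2\le\gamma\eta/r^2\le\gamma .$$

Let $\phi(s)=\sqrt{1+\|s\|^2}$, the length of the vector $(1,s)$. Fix $s$ and put $t=\phi(s+v_i)-\phi(s)$. The triangle inequality gives $|t|\le\|v_i\|\le1$. Since $\mathbb Ev_i=0$ and $\phi\ge1$, Jensen's inequality gives
$$\mathbb Et\le\sqrt{\phi(s)^2+\mathbb E\|v_i\|^2}-\phi(s)\le\tfrac12\mathbb E\|v_i\|^2 .$$
Therefore
$$\mathbb Ee^t\le1+\mathbb Et+\mathbb Et^2\le\exp\big(\tfrac32\mathbb E\|v_i\|^2\big).$$

Apply this for each $i$, conditionally on $v_1,\dots,v_{i-1}$ and with $s=v_1+\dots+v_{i-1}$. Since $\phi(0)=1$, we get $\mathbb Ee^{\phi(v_1+\dots+v_n)}\le e^{1+3\gamma/2}$. As $\phi(v_1+\dots+v_n)\ge\gamma\|\bar u\|/r$, Markov's inequality yields
$$\mathbb P\big(\|\bar u\|>\tfrac52r\big)\le e^{1+3\gamma/2-5\gamma/2}=e^{1-\gamma}.\qquad\blacksquare$$

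### A.2 The Proof of Theorem 1

The function $g^*-g^1$ is the orthogonal projection of $y-f^1(x)$ onto the linear functions of $x$. Together with $G\succcurlyeq I_d/M$, this gives
$$\|w^*-w^1\|^2/M\le\|g^*-g^1\|^2\le\mathbb El .$$
Given $S_1$, Hoeffding's inequality shows that $\mathbb El\le\epsilon^2$ with probability at least $1-\delta$. $\blacksquare$

### A.3 The Proof of Lemma 2

The vector $\bar z$ is a linear combination of the inputs, so it lies in the range of $\hat G$. Hence $\hat G(w^e-w^1)=\bar z$, and the right side of (1) equals $(w^e-w^1)-A\,\mathbb Ez$. By Definition 2, $A\,\mathbb Ez=w^*-w^1$. $\blacksquare$

### A.4 The Proof of Theorem 2

Let $a=(A^j)^T$ and $u=(xx^T-G)a$, and let $\bar u$ be the mean of $u$ over all $N_t$ inputs. Coordinate $j$ of (1) gives
$$|w^e_j-w^*_j|\le|A^j(\bar z-\mathbb Ez)|+\|\bar u\|\,\|w^e-w^1\|.\tag{4}$$

Given $S_1$, the variables $A^jz^{(i)}$ are i.i.d. By Hoeffding's inequality, the first term of (4) is at most $R(A^jz)\sqrt{\log(4/\delta)/(2N_2)}$ with probability at least $1-\delta/2$.

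The vector $u$ does not involve $f^1$, so its $N_t$ values are unconditionally i.i.d. with mean zero. Put $B=K^2d/m$. The assumptions give $\|x\|^2\le K^2\operatorname{tr}G\le B$ and $\|a\|\le M$. Both $xx^T$ and $G$ lie between $0$ and $BI_d$, so $\|xx^T-G\|\le B$. Thus
$$\|u\|\le BM,\qquad \mathbb E\|u\|^2\le\mathbb E\|xx^Ta\|^2\le B\,a^TGa=BA_{jj}\le BM .$$
Lemma 1 with $b=BM$ and $\gamma=\log(2e/\delta)$ gives $\|\bar u\|\le\frac52\max(\sqrt\eta,\eta)$ with probability at least $1-\delta/2$. A union bound in (4) proves (2).

For (3), put $\tau=K^2d\log(4d/\delta)/N_t$. Since $2e<4^{3/2}$, we have $\eta\le\frac{3M}{2m}\tau$. Since $M\ge m$, it follows that $\max(\sqrt\eta,\eta)\le\frac{3M}{2m}(\sqrt\tau+\tau)$. If $\hat A\preccurlyeq MI_d$, then also $\|w^e-w^1\|\le M\|\bar z\|$. Substituting both bounds into (2) gives (3), because $\frac52\cdot\frac32<4$. $\blacksquare$

### A.5 The Proof of Theorem 3

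Both $x$ and $z$ are bounded. Apply Chebyshev's inequality entrywise, conditionally on $S_1$ for the averages of $z$ and $zz^T$. This gives
$$\hat G-G=O_P(N_t^{-1/2}),\qquad \bar z-\mathbb Ez=O_P(N_2^{-1/2}),\qquad \hat D-D=o_P(1).$$
In case (b), the fixed training inputs contribute only $O(1/N_t)$ to the first expression.

It follows that $\hat A-A=o_P(1)$. Hence $w^e-w^1=\Delta+o_P(1)$ and $\hat A\hat D\hat A=H+o_P(1)$, where $\Delta=A\,\mathbb Ez$ is bounded. The eigenvalues of $H$ lie in $[cm^2,Z^2M^2]$, so uniform continuity gives $(\hat A\hat D\hat A)^{-1/2}=H^{-1/2}+o_P(1)$. Since $N_2\le N_t$, identity (1) becomes
$$T=H^{-1/2}A\Big[\sqrt{N_2}\,(\bar z-\mathbb Ez)-\sqrt{N_2}\,(\hat G-G)\Delta\Big]+o_P(1).\tag{5}$$

**(a)** The second term in the bracket has norm at most $O_P(1)\sqrt{N_2/N_t}\,\|\Delta\|=o_P(1)$. Given $S_1$, the vectors $H^{-1/2}A(z^{(i)}-\mathbb Ez)$ are i.i.d. and uniformly bounded, with mean zero and covariance $I_d$. Their sum divided by $\sqrt{N_2}$ therefore has conditional characteristic function
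$$\Big(1-\frac{\|\theta\|^2}{2N_2}+O(N_2^{-3/2})\Big)^{N_2}\longrightarrow e^{-\|\theta\|^2/2}$$
at each $\theta\in\mathbb R^d$, uniformly in $S_1$. Averaging over $S_1$ proves (a).

**(b)** Put $q=xx^T\Delta$, so that $(\hat G-G)\Delta$ is the mean of $q-\mathbb Eq$ over all inputs. Up to a vanishing contribution from $S_1$, the bracket in (5) equals
$$\frac1{\sqrt{N_2}}\sum_{\text{validation}}\Big[(z-\mathbb Ez)-\frac{N_2}{N_t}(q-\mathbb Eq)\Big]-\frac{\sqrt{N_2}}{N_t}\sum_{\text{unlabeled}}(q-\mathbb Eq).$$
The two sums are independent, and $N_2N_u/N_t^2\to\rho(1-\rho)$. If $\rho=1$, the second term tends to zero in $L^2$. Otherwise $N_u\to\infty$. In either case, the central limit theorem gives a centered normal limit with covariance
$$\operatorname{Cov}(z-\rho q)+\rho(1-\rho)\operatorname{Cov}(q)=(1-\rho)D+\rho D'.$$
Substitution into (5) gives the stated limit of $T$. Its covariance equals $I_d$ exactly when $\rho(D'-D)=0$. The last assertion follows by passing to subsequences along which $N_2/N_t$ converges. $\blacksquare$
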